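# Strategy-proof Budgeting without Burning Money

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $n$ agents funds several divisible public goods from its own taxes. Suppose that utilities are linear in money, that types consist of one private weight per good and lie in a compact box, and that the public cost function has a positive definite Hessian and yields interior optima. For all large $n$ we construct a deterministic, anonymous mechanism in which truth-telling is strictly dominant and taxes equal spending *exactly*. Every tax is within $O(1/n)$ of an equal share. The worst-case welfare loss, summed over all agents, is $O(n^{3-2k})$ for $C^k$ costs and exponentially small for analytic costs.

The converse results cover all strategy-proof mechanisms that run no deficit, including randomized ones. For $k\ge3$ the first rate is minimax optimal, and an exponentially small loss forces the welfare function to be analytic inside the box. For one good with logarithmic valuations we find the optimal exponential rate, which is the square of that of the best Groves mechanism. Finally, for a known nonlinear utility of money, we make the VCG surplus exponentially small, although not zero, under analyticity, concavity and interiority assumptions.

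## 1 Introduction

A community of $n$ agents decides how much to spend on each of $m$ public goods and how much to tax each member. Every agent submits the budget she would choose if costs were shared equally. We would like a truthful vote to be a dominant strategy, the chosen budget to maximize welfare, and the taxes to add up to what is spent. In general these demands are incompatible [9, 16, 25]. This paper asks how much welfare must be given up to meet the other two demands exactly.

Table 1 shows the simplest case. There is one good, and an agent of type $\beta\in[1,2]$ gets utility $\beta\ln x-t$ from per-capita spending $x$ and tax $t$. The loss counts both misallocated and burned money.

| Mechanism | Taxes equal spending | Total worst-case loss |
|---|---|---|
| Median vote with equal shares | yes | $\Theta(n)$ |
| VCG with Clarke payments | no | $\Theta(1)$ |
| One agent is ignored and receives the surplus | yes | $\Theta(1/n)$ |
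| Best Groves mechanism (Theorem 6.5) | no | $8^{-n+o(n)}$ |
| **Balanced VCG** (Example 4.7) | **yes** | $O(33^{-n})$ |
| Best strategy-proof mechanism (Theorem 6.5) | not required | $64^{-n+o(n)}$ |

*Table 1. Strategy-proof mechanisms that never run a deficit.*

### 1.1 Motivation and Main Results

Wagner and Meir [24] study VCG payments in a budgeting model with two useful features. Welfare depends only on the mean type, and the size of the budget is a continuous part of the decision. They show that, at a regular optimum, each agent's payment beyond the common tax is $O(1/n)$. The sum of these payments is of constant order, and it must be burned or replaced by an outside subsidy.

A budgeting authority would naturally want to put this money back into the budget. Doing so changes the decision, hence the payments, hence the amount to be put back. We show that this circular problem has an exact solution. Because of mean-dependency, budget balance becomes a Hamilton–Jacobi equation in $m$ variables, with a freely chosen polynomial of degree at most $n-1$ on its right-hand side. A convex control problem solves the equation, and convexity of the solution gives strategy-proofness. What remains is a question of polynomial approximation.

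**Contribution and paper structure.** The first three results assume linear utility of money, a compact box of types, a cost with positive definite Hessian, and interior optima (Assumption 1).

1. **Exact balance** (Theorem 5.2). For large $n$ there is a deterministic, anonymous, strictly strategy-proof and exactly balanced mechanism with individual payments $O(1/n)$. Its total loss is $o(1/n)$ for $C^2$ costs, $O(n^{3-2k})$ for $C^k$ costs, and exponentially small for analytic costs.
2. **Converses** (Theorems 6.2 and 6.4). For $k\ge3$, no strategy-proof mechanism without deficits improves on $n^{3-2k}$ uniformly over bounded $C^k$ classes. The loss can be made exponentially small on every box of types *if and only if* the cost is analytic.
3. **A sharp exponent** (Theorem 6.5). For one good with logarithmic valuations, the best Groves mechanism loses $\kappa^{n+o(n)}$ and the best strategy-proof mechanism loses $\kappa^{2n+o(n)}$, for an explicit $\kappa<1/2$.
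4. **Nonlinear utility of money** (Theorem 7.1). Let the utility of money be common, known and analytic. Let valuations be private and uniformly analytic, with uniformly concave net benefits and interior optima. Then the surplus of a VCG mechanism can be reduced to $e^{-\Omega(n)}$.

All guarantees hold at every profile. As in [24], we impose no participation constraint.

### 1.2 Approaches to Budget Balance

**Special valuations.** Groves mechanisms [6, 10] can be balanced for quadratic valuations [11] and for some further special families [18]. Laffont and Maskin [17] give a differential criterion for this. Walker [25] and Hurwicz and Walker [16] show that balance fails generically. Our lower bounds use Walker's alternating sum over a cube of profiles, extended to mechanisms that are only nearly efficient.

**Sink agents.** One can ignore an agent's report and give her the surplus [8, 9]. This sacrifices anonymity or determinism, and in our setting it loses $\Theta(1/n)$. For finitely many alternatives, Nath and Sandholm [20] show that every deterministic, neutral, strategy-proof and balanced mechanism has such a sink. For binary decisions, anonymity and balance rule out the use of transfers [7]. Our mechanism has no sink. We know of no earlier deterministic, anonymous, balanced and strategy-proof mechanism whose loss vanishes for general costs.

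**Redistribution.** Part of the surplus can be returned through rebates that depend only on the other agents' reports [2, 5]. For identical private goods the residue can be exponentially small [14, 19], and allocating inefficiently can improve welfare [15]. For the binary public project, Guo [13] recently obtained an efficiency ratio of $1-O(1/\log\log n)$ by repeatedly estimating the error of a rebate. Section 7 also iterates error corrections, in a model where smoothness makes each round halve the error.

### 1.3 Further related literature

The link between Hamilton–Jacobi equations and discounted control is classical [3], and we prove the case we need. We use the simultaneous approximation theorem of Bagby, Bos and Levenberg [1]. Lemma 6.3 adapts Sendov's argument for Whitney's constants [23]. The scheme in Section 7 combines Quenouille's leave-one-out bias correction [22] with Neishtadt's device [21] of giving up a small part of the domain of analyticity at each step. Iterated redistribution also appears in [12].

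## 2 Model and Preliminaries

There are $n\ge3$ agents. An outcome consists of a public decision $y\in Y\subseteq\mathbb R^m$ and taxes $t_1,\dots,t_n$. The decision costs $c(y)$ per capita. We write $C$ for constants that do not depend on $n$ or on the profile.

### 2.1 Preferences

In the per-capita model of [24], an agent's utility is $\sum_j\alpha_j\theta_j(x_j)-\alpha_f f(t)$, where $x_j$ is per-capita spending on good $j$. Put $y_j=\theta_j(x_j)$ and $\beta_j=\alpha_j/\alpha_f$. The same preference is then represented by $\beta\cdot y-f(t)$. The cost is $c(y)=\sum_j\theta_j^{-1}(y_j)-b_0$, where $b_0$ is outside funding per capita.

Until Section 7 we take $f$ to be linear, so that
$$u_i=\beta_i\cdot y-t_i .$$
We do not require $c$ to be separable.

**Assumption 1.** The set $Y$ is open and convex, and $c$ is $C^2$ with positive definite Hessian. Types lie in a box $T=\prod_j[a_j,b_j]$, with $a_j<b_j$, that is contained in $S:=\nabla c(Y)$.

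The map $\nabla c$ is a diffeomorphism onto the open set $S$. Let $g$ be its inverse and put
$$W(s)=\max_{y\in Y}\{s\cdot y-c(y)\},\qquad\text{so that}\qquad \nabla W=g .$$
The function $W$ has positive definite Hessian. It is $C^k$, or analytic, exactly when $c$ is.

For a profile $\vec\beta$, let $s$ be the mean type and $s_{-i}$ the mean without agent $i$. The efficient decision is $g(s)$, and first-best welfare is $nW(s)$. This is the mean-dependency of [24].

**Example 2.1 (Running example).** For one good with $\theta(x)=\ln x$ we have $c(y)=e^y$, $g(s)=\ln s$ and $W(s)=s\ln s-s$. Types lie in $[a,b]$, where $0<a<b$.

## 3 Mechanisms

**Preference elicitation.** Under equal cost shares, agent $i$'s favorite decision is $g(\beta_i)$, which determines her type. Following [24], we can therefore describe mechanisms as functions of types, although they only need to ask for favorite budgets.

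**Definition 3.1.** A *mechanism* maps each $\vec\beta\in T^n$ to a decision $y$ and taxes $t_i$. The *payment* of agent $i$ is $P_i=t_i-c(y)$. The mechanism is

- *feasible* if always $\sum_iP_i\ge0$, and *balanced* if always $\sum_iP_i=0$;
- *efficient* if always $y=g(s)$;
- *anonymous* if permuting the reports leaves $y$ unchanged and permutes the taxes;
- *DSIC* if no misreport ever raises an agent's utility, and *SDSIC* if every misreport strictly lowers it.

Let $U_i$ be agent $i$'s utility under truthful reports. The *loss* of a feasible mechanism is $L=\sup_{\vec\beta}L(\vec\beta)$, where
$$L(\vec\beta)=nW(s)-\sum_iU_i=n\big[W(s)-s\cdot y+c(y)\big]+\sum_iP_i\ \ge0. \tag{1}$$

Our lower bounds also cover randomized mechanisms. For these, $y$, $c(y)$ and the taxes are assumed integrable, and incentives, feasibility and loss are evaluated in expectation.

We use the standard envelope property.

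**Observation 1.** In a DSIC mechanism, $U_i$ is convex in $\beta_i$ with subgradient $\mathbb Ey$. Its increment along a segment is therefore the line integral of $\mathbb Ey$. Conversely, if each $U_i$ is convex in $\beta_i$ with gradient $y$, the taxes $t_i=\beta_i\cdot y-U_i$ are DSIC.

## 4 Balanced VCG

### 4.1 Payments

We first write a polynomial in the mean type as an average of terms that each omit one agent. The explicit formula will be needed to bound individual payments.

**Lemma 4.1.** Let $q$ be a polynomial of degree at most $n-1$. There is a unique symmetric function $h:(\mathbb R^m)^{n-1}\to\mathbb R$ with
$$\frac1n\sum_i h(\beta_{-i})=q(s)$$
at every profile. It is given by
$$h(\beta_{-i})=\big[\Psi(\nabla/n)\,q\big](s_{-i}),\qquad 
\Psi(z)=n\int_0^1\prod_{k\ne i}\big(1-u\,e^{-(\beta_k-s_{-i})\cdot z}\big)\,du, \tag{2}$$
where $\Psi$ acts on polynomials through its Taylor series.

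*Proof.* For uniqueness, suppose that $h$ is symmetric and $\sum_ih(\beta_{-i})\equiv0$. At a profile with $r\le n-1$ nonzero types, $n-r$ of the terms are equal and have $r$ nonzero arguments. The others have $r-1$. Induction on $r$ gives $h=0$.

For existence, fix $o\in\mathbb R^m$ and let $E_k$ be the operator of translation by $(\beta_k-o)/n$. Put
$$h(\beta_{-i})=n\int_0^1\Big[\prod_{k\neq i}(E_k-u)\,q\Big](o)\,du .$$
Since $\sum_i\prod_{k\ne i}(E_k-u)=-\frac{d}{du}\prod_k(E_k-u)$, we have
$$\frac1n\sum_ih(\beta_{-i})=\Big[\prod_kE_k\,q\Big](o)-\Big[\prod_k(E_k-1)\,q\Big](o).$$
The first term is $q(s)$. The second vanishes because each of its $n$ factors lowers the degree.

By uniqueness, $h$ does not depend on $o$. To evaluate it at $\beta_{-i}$, choose $o=s_{-i}$. Then $\prod_{k\ne i}E_k$ is the identity, so $\prod_{k\ne i}(E_k-u)=\prod_{k\ne i}(1-uE_k^{-1})$. This is (2). ∎

**Proposition 4.2 (The balance equation).** Let $\Phi$ be convex and $C^1$ on $\mathbb R^m$, with $\nabla\Phi(T)\subset Y$. The rule $y=\nabla\Phi(s)$ belongs to a balanced DSIC mechanism if and only if, for some polynomial $q$ of degree at most $n-1$,
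$$n\Phi(s)-s\cdot\nabla\Phi(s)+c(\nabla\Phi(s))=(n-1)\,q(s)\qquad\text{on }T. \tag{3}$$
In that case one may use the anonymous taxes
$$t_i=\beta_i\cdot y-n\Phi(s)+(n-1)h(\beta_{-i}), \tag{4}$$
with $h$ from Lemma 4.1. They are SDSIC if $\Phi$ is strictly convex.

*Proof.* Assume (3). Summing (4) gives $\sum_it_i=n[s\cdot y-n\Phi+(n-1)q]=nc(y)$. If agent $i$ misreports and moves the mean from $s$ to $s'$, her utility is
$$n\big[\Phi(s')+(s-s')\cdot\nabla\Phi(s')\big]-(n-1)h(\beta_{-i}).$$
By convexity this is maximized at $s'=s$, and uniquely so under strict convexity.

Conversely, Observation 1 shows that $U_i-n\Phi(s)$ does not depend on $\beta_i$. Balance gives $\sum_iU_i=n[s\cdot y-c(y)]$. The left side of (3) is therefore a sum of functions that each omit one agent. Perturbing the $n$ types of a unanimous profile shows that all its mixed differences of order $n$, with small steps, vanish in the interior of $T$. By mollification, a continuous function with this property is a polynomial of degree at most $n-1$. ∎

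For the efficient rule, $\Phi=W$ on $T$, equation (3) says that $W=q$. This recovers the polynomial case, which includes the quadratic valuations of [11]. We proceed in the other direction: we choose $q$ close to $W$ and solve for $\Phi$.

### 4.2 Solving the balance equation

The equation is degenerate near the efficient rule. Its derivative with respect to $\nabla\Phi$ is $\nabla c(y)-s$, which vanishes there. We avoid this difficulty with a variational formula.

**Proposition 4.3.** Let $V,Q$ be $C^2$ functions on $\mathbb R^m$ whose Hessians lie between $\lambda I$ and $\Lambda I$, where $\lambda>0$. Define
$$\Phi(s)=\inf_{z(0)=s}J(z),\qquad J(z)=\int_0^\infty e^{-n\tau}\big[(n-1)Q(z)+V(z-\dot z)\big]\,d\tau, \tag{5}$$
where $z$ ranges over Lipschitz paths $[0,\infty)\to\mathbb R^m$. Then $\Phi$ is $C^1$ and $\lambda$-strongly convex. With $V^*$ the convex conjugate of $V$, it satisfies
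$$n\Phi-s\cdot\nabla\Phi+V^*(\nabla\Phi)=(n-1)Q, \tag{6}$$
$$|\nabla\Phi(s)-\nabla V(s)|\le\big(1+\sqrt{\Lambda/\lambda}\big)\,|\nabla Q(s)-\nabla V(s)|. \tag{7}$$

*Proof.* The weights $(n-1)e^{-n\tau}d\tau$ and $e^{-n\tau}d\tau$ together have mass one. Integration by parts gives, for every Lipschitz path,
$$\int_0^\infty e^{-n\tau}\big[(n-1)z+(z-\dot z)\big]\,d\tau=z(0). \tag{8}$$

*Step 1: the value.* Put $\Phi_0=\frac{n-1}nQ+\frac1nV$ and $\epsilon(s)=|\nabla Q(s)-\nabla V(s)|$. The constant path gives $\Phi\le\Phi_0$. For all points $z,u$, strong convexity gives
$$Q(z)\ge Q(s)+\nabla V(s)\cdot(z-s)-\frac{\epsilon(s)^2}{2\lambda},\qquad V(u)\ge V(s)+\nabla V(s)\cdot(u-s).$$
Insert these bounds in $J$. The linear terms cancel by (8), so
$$0\le\Phi_0(s)-\Phi(s)\le\frac{\epsilon(s)^2}{2\lambda}. \tag{9}$$

*Step 2: convexity and smoothness.* Let $z,z'$ start at $s,s'$, and put $\xi=z-z'$. For $\theta\in[0,1]$,
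$$\theta J(z)+(1-\theta)J(z')-J(\theta z+(1-\theta)z')\ \ge\ \frac\lambda2\theta(1-\theta)\int_0^\infty e^{-n\tau}\big[(n-1)|\xi|^2+|\xi-\dot\xi|^2\big]d\tau .$$
By (8) and Jensen's inequality, the integral is at least $|s-s'|^2$. Hence $\Phi$ is $\lambda$-strongly convex.

Translating a path by the constants $\pm v$ gives
$$\Phi(s+v)+\Phi(s-v)\le2\Phi(s)+\Lambda|v|^2.$$
A convex function with this property has a unique subgradient at every point, and so is $C^1$.

*Step 3: the gradient.* Let $D=\Phi_0-\Phi$. Since $\Phi$ is convex,
$$0\le D(s+v)\le D(s)+\nabla D(s)\cdot v+\tfrac\Lambda2|v|^2 .$$
Taking $v=-\nabla D(s)/\Lambda$ gives $|\nabla D|^2\le2\Lambda D$. Together with (9) and $|\nabla\Phi_0-\nabla V|\le\epsilon$, this proves (7).

*Step 4: the equation.* Put
$$G(s,u)=(n-1)Q(s)+V(u)+(s-u)\cdot\nabla\Phi(s)-n\Phi(s).$$
Equation (6) says that $\min_uG(s,u)=0$. Split the paths in (5) at time $\delta>0$ and optimize over the tail, which then contributes $e^{-n\delta}\Phi(z(\delta))$. The chain rule for $e^{-n\tau}\Phi(z(\tau))$ gives
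$$\inf_{z(0)=s}\int_0^\delta e^{-n\tau}\,G(z,z-\dot z)\,d\tau=0. \tag{10}$$
Taking $z=s+\tau(s-u)$ and $\delta\to0$ shows that $G\ge0$ everywhere.

Suppose that $\min_uG(s,u)>0$ at some $s$. The function $G$ is continuous and grows quadratically in $u$, locally uniformly in $s$. So there are $r,\eta>0$ with $G(z,u)\ge\eta(1+|z-u|)$ whenever $|z-s|\le r$. By time $1$, a path from $s$ has either stayed in this ball or travelled a distance $r$ inside it. The integral in (10) with $\delta=1$ is then at least $e^{-n}\eta\min(1,r)$ for every path, a contradiction. ∎

### 4.3 Definition of the mechanism

Fix a box $T'\subset S$ that contains $T$ in its interior. The following extension lemma is proved in the appendix.

**Lemma 4.4.** There are an open set $N$ with $T\subset N\subset T'$ and constants $\lambda,\Lambda,\epsilon_0>0$ with the following property. Every $F$ with $\|F-W\|_{C^2(T')}\le\epsilon_0$ agrees on $N$ with a function $\tilde F\in C^2(\mathbb R^m)$ whose Hessian lies between $\lambda I$ and $\Lambda I$.

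**Definition 4.5 (Balanced VCG).** Let $q$ be a polynomial of degree at most $n-1$ with $\|q-W\|_{C^2(T')}\le\epsilon_0$. Define $\Phi$ by (5) with $V=\tilde W$ and $Q=\tilde q$. The mechanism B-VCG$(q)$ chooses $y=\nabla\Phi(s)$ and charges the taxes (4).

This decision maximizes $s\cdot y-\Phi^*(y)$. The rule is thus an affine maximizer, like the biased mechanisms of [24, Section 6]. Here the bias $c-\Phi^*$ is chosen so that the surplus disappears.

### 4.4 Incentive Compatibility and Welfare

**Proposition 4.6.** If $\epsilon_0$ is small enough, independently of $n$, then B-VCG$(q)$ is well defined, anonymous, SDSIC and balanced. With $\epsilon=\max_T|\nabla q-\nabla W|$, it satisfies
$$|y-g(s)|\le C\epsilon,\qquad L\le Cn\epsilon^2 .$$

*Proof.* The first bound is (7). Write $y=\nabla\tilde W(s')$. Then $|s'-s|\le C\epsilon/\lambda$, so $s'\in N$ when $\epsilon_0$ is small. Hence $y=g(s')\in Y$ and
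$$\tilde W^*(y)=s'\cdot y-W(s')=c(y).$$
On $T$, equation (6) is therefore (3), and Proposition 4.2 applies.

Finally, $\tilde W^*$ has Hessian at most $I/\lambda$ and has gradient $s$ at $g(s)$. By (1), $L(\vec\beta)\le n|y-g(s)|^2/(2\lambda)$. ∎

**Example 4.7 (Running example, cont.).** On $[1,2]$, the singularity of $W$ at $0$ lies on the Bernstein ellipse with parameter $3+\sqrt8$, and $(3+\sqrt8)^2>33.9$. Take $T'$ slightly larger than $[1,2]$, and let $q$ be the Chebyshev series of $W$ on $T'$ truncated at degree $n-1$. Then $L=O(33^{-n})$. We do not bound individual payments for this choice of $q$.

## 5 Vanishing Payments and Vanishing Loss

Exact balance would be of little use if it relied on large payments that cancel. We prevent this by limiting the degree of $q$ to a fixed fraction of $n$.

**Lemma 5.1.** There are $\eta\in(0,\frac12)$ and $C$, depending only on $T$ and $T'$, such that $\deg q\le\eta n$ implies
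$$|h(\beta_{-i})-q(s_{-i})|\le C\,\|q\|_{C^2(T')}/n^2\qquad\text{for all }\beta_{-i}\in T^{n-1}.$$

*Proof.* The function $\Psi$ in (2) is entire and $\Psi(0)=1$. Also $\nabla\Psi(0)=0$, because $\sum_{k\ne i}(\beta_k-s_{-i})=0$.

Let $r_0=1/\big(3\sum_j(b_j-a_j)\big)$. On the polydisc $|z_j|\le r_0$, each exponential in (2) is within $e^{1/3}-1<\frac12$ of $1$. There,
$$|\Psi(z)|\le n\int_0^1(1-u/2)^{n-1}du\le2 .$$
By Cauchy's estimate, the Taylor coefficient of $z^\nu$ is at most $2r_0^{-|\nu|}$ in absolute value.

We also use an interior form of Bernstein's inequality, proved in the appendix. There is $B=B(T,T')$ such that every polynomial $p$ of degree at most $d$ satisfies
$$\max_T|\partial^\nu p|\le(Bd)^{|\nu|}\max_{T'}|p|. \tag{11}$$
Apply it to the second derivatives of $q$. There are at most $m^r$ multi-indices of order $r$, so
$$|h(\beta_{-i})-q(s_{-i})|\le2\|q\|_{C^2(T')}\sum_{r\ge2}\Big(\frac m{r_0n}\Big)^r(B\eta n)^{r-2}.$$
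For $\eta\le r_0/(2mB)$ the sum is at most $2m^2/(r_0n)^2$. ∎

**Theorem 5.2.** Under Assumption 1, for every sufficiently large $n$ there is a deterministic, anonymous, SDSIC and balanced mechanism with $|P_i|\le C/n$ for all agents and profiles. It can be chosen so that

1. $L=o(1/n)$;
2. $L\le Cn^{3-2k}$, if $c$ is $C^k$ with $k\ge3$;
3. $L\le Ce^{-\gamma n}$ for some $\gamma>0$, if $c$ is real-analytic.

In part 2, the constants are uniform over instances in which, on a fixed neighborhood of $T$, the $C^k$ norm of $W$ is bounded above and its Hessian is bounded below by a fixed positive multiple of $I$.

*Proof.* Let $d=\lfloor\eta n\rfloor$. We use the following theorem [1]. If $F\in C^k(\mathbb R^m)$ is supported in a fixed ball, then for $d\ge k$ there is a polynomial $q$ of degree at most $d$ such that, on that ball,
$$|\partial^\nu(F-q)|\le C\,d^{|\nu|-k}\,\omega(1/d)\qquad(|\nu|\le k).$$
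Here $\omega$ is the modulus of continuity of the $k$-th derivatives of $F$, and $C$ depends only on $m$, $k$ and the ball.

Apply this to $W$ times a smooth cutoff that equals $1$ near $T'$. We obtain $\|q-W\|_{C^2(T')}\to0$. The gradient error $\epsilon$ is $o(1/n)$ for $k=2$, and $O(n^{1-k})$ in general.

If $W$ is analytic, its tensor Chebyshev coefficients on $T'$ decay geometrically. Truncating at total degree $d$ then makes $\|q-W\|_{C^2(T')}$ exponentially small in $n$.

Proposition 4.6 now gives every claim except the bound on payments. By (3) and (4),
$$P_i=(\beta_i-s)\cdot y+(n-1)\big[h(\beta_{-i})-q(s)\big].$$
We have $s_{-i}-s=-(\beta_i-s)/(n-1)$, and $q$ is bounded in $C^2(T')$. Lemma 5.1 and Taylor's formula give
$$P_i=(\beta_i-s)\cdot\big(y-\nabla q(s)\big)+O(1/n).$$
Since $|y-\nabla q(s)|\le C\epsilon=O(1/n)$, the proof is complete. ∎

**A class with income effects.** Consider utilities $\beta_i\cdot y+A(y)(w-t_i)$ of the Bergstrom–Cornes form [4], with known wealth $w$ and a known continuous $A>0$. Substitute $\hat t_i=A(y)(t_i-w)$ and $\hat c=A\,(c-w)$. This makes utilities linear in $\hat t_i$ and preserves exact balance. Theorem 5.2 therefore applies whenever $\hat c$ satisfies its hypotheses.

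## 6 Lower Bounds

Mechanisms in this section may be randomized or non-anonymous, and they may burn money. Write $\Delta_v^n$ for the $n$-th forward difference with step $v$.

**Lemma 6.1.** Every feasible DSIC mechanism satisfies, for all $a,b\in T$,
$$2n(n-1)\cdot2^{-n}\big|\Delta^n_{(b-a)/n}W(a)\big|\le C\big(L+\sqrt{nL}\big). \tag{12}$$
The constant depends only on $T$, a neighborhood of $T$, and a bound on $\nabla^2W$ there. For an efficient mechanism, the right side can be replaced by $L$.

*Proof.* We may assume $L<\infty$. Let $\nabla^2W\preceq\Lambda I$ within distance $r_1$ of $T$. For $|v|\le r_1$ we have $c(y)\ge(s+v)\cdot y-W(s+v)$. So (1) and feasibility give
$$L/n\ge v\cdot(\mathbb Ey-g(s))-\tfrac\Lambda2|v|^2 .$$
Optimizing over $v$ shows that
$$\epsilon:=\sup_{\vec\beta}|\mathbb Ey-g(s)|\le C\big(\sqrt{L/n}+L/n\big).$$

By Observation 1, $D_i=U_i-nW(s)$ is $\epsilon$-Lipschitz in $\beta_i$. By (1),
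$$n(n-1)W(s)=-L(\vec\beta)-\sum_iD_i .$$
Average this identity over $\vec\beta\in\{a,b\}^n$, with sign $(-1)^{\#\{i:\beta_i=a\}}$. The signed average of $W(s)$ is $2^{-n}\Delta^n_{(b-a)/n}W(a)$. That of $L(\vec\beta)\in[0,L]$ is at most $L/2$ in absolute value. Pairing profiles that differ only in agent $i$ bounds that of $D_i$ by $\epsilon|b-a|/2$.

The left side of (12) is thus at most $L+n\epsilon|b-a|$. For an efficient mechanism $\epsilon=0$. ∎

### 6.1 Finite smoothness

**Theorem 6.2.** Fix $T$ and $k\ge3$. There are instances, one for each $n$, whose functions $W_n$ have Hessians between $\frac12I$ and $\frac32I$ and are bounded in $C^k$ near $T$ uniformly in $n$, on which every feasible DSIC mechanism has loss $\Omega(n^{3-2k})$.

*Proof.* Put $\delta=(b_1-a_1)^2/(2\pi^2)$ and
$$W_n(s)=\tfrac12|s|^2+\delta n^{-k}\cos\frac{\pi n(s_1-a_1)}{b_1-a_1},\qquad c=W_n^*,\qquad Y=\mathbb R^m .$$
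The stated bounds on $W_n$ are immediate. Let $a,b$ be the ends of an edge of $T$ in the first direction. Then $2^{-n}|\Delta^n_{(b-a)/n}W_n(a)|=\delta n^{-k}$. If $L\le1$, inequality (12) gives $\sqrt{nL}=\Omega(n^{2-k})$. ∎

### 6.2 Analyticity is necessary

We need to turn small finite differences into polynomial approximation. The next lemma does so, and near the middle of the interval it gains almost a factor $2^{-n}$. Its proof is in the appendix.

**Lemma 6.3.** Let $F\in C^1[0,n+1]$. Suppose that every $n$-th difference of $F'$ with equally spaced nodes in $[0,n+1]$ is at most $\omega$ in absolute value. Then some polynomial $p$ of degree at most $n$ satisfies
$$|F(x)-p(x)|\le(n+1)^2\,\omega\Big/\binom nr\qquad\text{for }x\in[r,r+1],\quad r=0,\dots,n-1 .$$

**Theorem 6.4.** Under Assumption 1, suppose that for some $\gamma>0$ and all large $n$ there is a feasible DSIC mechanism with loss at most $Ce^{-\gamma n}$. Then $W$ is real-analytic in the interior of $T$. Consequently the following are equivalent.

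1. The cost $c$ is real-analytic.
2. On every box $T\subset S$, deterministic, anonymous, SDSIC and balanced mechanisms achieve exponentially small loss with payments $O(1/n)$.
3. On every box $T\subset S$, feasible DSIC mechanisms, possibly randomized, achieve exponentially small loss.

*Proof.* By (12), every equally spaced $n$-th difference of $W$ inside $T$ is at most $C2^ne^{-\gamma n/2}$ in absolute value. Fix a cube $s^0+[-\rho,\rho]^m\subset T$. By Stirling's formula, there is $\delta\in(0,\frac12)$ such that
$$\binom nr\ge2^ne^{-\gamma n/4}\qquad\text{for large $n$ and }\Big|\frac rn-\frac12\Big|\le\delta .$$

Restrict $W$ to an axis-parallel segment crossing the cube, parametrized by $[-\rho,\rho]$. Let $F$ be the primitive of this restriction with $F(0)=0$. After rescaling, Lemma 6.3 shows that on $[-\delta\rho,\delta\rho]$ the function $F$ is within $Ce^{-\gamma n/5}$ of a polynomial of degree at most $n$. Its Chebyshev coefficients on that interval therefore decay geometrically, and so do those of $F'$. The constants are the same for all such segments.

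Now consider the tensor Chebyshev coefficient of $W$ with index $\nu$ on the cube $s^0+[-\delta\rho,\delta\rho]^m$. Integrating first in the variable with the largest index bounds it by $Ce^{-\gamma'|\nu|/m}$, for some $\gamma'>0$. The Chebyshev series thus converges on a product of complex ellipses, and $W$ is analytic at $s^0$.

This proves the first claim and (3)⇒(1). Theorem 5.2 gives (1)⇒(2), and (2)⇒(3) is immediate. ∎

### 6.3 The exact exponent in the running example

Proposition 4.6 and Lemma 6.1 suggest that allowing an inefficient decision squares the loss. For logarithmic valuations this holds exactly at the level of exponents. Put
$$R(\ell)=\tfrac12\big(e^{-\ell a}-e^{-\ell b}\big),\qquad 
\kappa=\max_{\ell>0}R(\ell)=\tfrac12\Big(1-\frac ab\Big)\Big(\frac ab\Big)^{a/(b-a)} .$$
For $[a,b]=[1,2]$ we get $\kappa=1/8$.

**Theorem 6.5.** In Example 2.1, the least loss of an efficient, feasible DSIC mechanism is
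$$2(n-1)\int_0^\infty R(\ell)^n\,\ell^{-2}\,d\ell=\kappa^{n+o(n)} .$$
The infimum of the loss over all feasible DSIC mechanisms is $\kappa^{2n+o(n)}$.

*Proof.* Let $I_n$ denote the integral. Since $R^2\ell^{-2}d\ell$ is a finite measure with full support, $I_n^{1/n}\to\kappa$. Put
$$M=\tfrac12(e^{-\ell a}+e^{-\ell b}),\qquad e_k=e^{-\ell\beta_k}-M\in[-R,R],\qquad Z(\vec\beta)=\frac1n\int_0^\infty\prod_ke_k\;\ell^{-2}\,d\ell .$$
From $W''(s)=\int_0^\infty e^{-\ell s}d\ell$, we see that $W(s)$ and $Z$ have the same mixed derivative $\partial_1\cdots\partial_n$, namely
$$\frac{(-1)^n}n\int_0^\infty\ell^{n-2}e^{-\ell ns}\,d\ell.$$
So $W(s)-Z$ is a sum of functions that each omit one agent. In particular, $2^{-n}|\Delta^n_{(b-a)/n}W(a)|=I_n/n$, and Lemma 6.1 gives both lower bounds.

*The efficient upper bound.* A Groves mechanism has $U_i=nW(s)-h_i(\beta_{-i})$, and its surplus is $\sum_ih_i-n(n-1)W(s)$. Choose the $h_i$ so that this equals $(n-1)(I_n-nZ)$. Since $|nZ|\le I_n$, the surplus lies in $[0,2(n-1)I_n]$.

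*The general upper bound.* Define
$$\xi(\vec\beta)=\int_0^\infty\Big[\prod_ke_k+M\sum_i\prod_{k\ne i}e_k\Big]\frac{d\ell}\ell .$$
Both $|\xi|$ and $|\partial_i\xi|$ are at most $Cn\kappa^n$. Frullani's formula gives
$$\ln s=\int_0^\infty\Big[e^{-\ell n}-\prod_k(M+e_k)\Big]\frac{d\ell}\ell .$$
Expand the product and group the term $M^n$ with $e^{-\ell n}$, so that every integral converges. This shows that $H:=\ln s+\xi$ is a sum of functions of at most $n-2$ agents each.

Choose the decision
$$y=\tfrac1n\ln s+\tfrac{n-1}nH=\ln s+\tfrac{n-1}n\,\xi .$$
For large $n$ it is strictly increasing in each report, since $\partial_i\ln s\ge1/(nb)$. Put
$$U_i=W(s)+\tfrac{n-1}n\int_a^{\beta_i}H(u,\beta_{-i})\,du-h_i(\beta_{-i}).$$
Then $\partial_iU_i=y$, so Observation 1 gives a DSIC mechanism for any choice of the $h_i$.

Each of these integrals is a sum of functions of at most $n-1$ agents. We can therefore choose the $h_i$ so that $\sum_iU_i=nW(s)-L_0$, where
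$$L_0=\max_{\vec\beta}\ n\big[W(s)-sy+e^y\big]\le Cn^3\kappa^{2n}.$$
By (1), the mechanism is feasible and has loss $L_0$. ∎

## 7 Nonlinear Utility of Money

We now return to the nonlinear disutility of taxes in [24]. We also let the whole valuation be private, so that agents report their valuations directly. Agent $i$ has utility
$$v_i(y)-f(t_i),\qquad v_i\in\mathcal V,$$
where $f$ is known and strictly increasing.

**Normalization.** The coefficient of $f$ is $1$ for every agent, and this matters. The payment in [24, Definition 4.2] divides the Clarke payment $p$ by the *reported* coefficient $\alpha'_f$. An agent whose true coefficient is $\alpha_f$ then receives her Groves utility plus $(1-\alpha_f/\alpha_f')p$. In a smooth instance with $p>0$, overstating $\alpha_f$ gives her a first-order gain. Normalizing first avoids this, at the price of changing the welfare weights.

**Assumption 2.** Decisions lie in a compact convex set $K\subset\mathbb R^m$, and the following hold.

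- The cost $c$ is analytic near $K$, and $f$ is analytic with $f'>0$ near $c(K)$.
- The valuations in $\mathcal V$ extend holomorphically to a common complex neighborhood of $K$, with a common bound.
- The net benefits $w_v=v-f\circ c$ satisfy $\nabla^2w_v\preceq-\lambda I$ on $K$, for a common $\lambda>0$.
- The maximizers of convex combinations of the $w_v$ stay a fixed positive distance from the boundary of $K$.

The per-capita running example of [24] satisfies this when the normalized weights lie in a compact subset of the open positive orthant. There $v(y)=\beta\cdot y$, and $f(c(y))=(e^{y_1/10}+e^{y_2/10})^{1/2}$ has positive definite Hessian.

**Theorem 7.1.** Under Assumption 2, for all large $n$ there is a deterministic, anonymous DSIC mechanism that maximizes $\sum_iw_{v_i}(y)$ and satisfies, at every profile,
$$|P_i|\le C/n,\qquad 0\le\sum_iP_i\le Ce^{-\gamma n},$$
where $\gamma>0$ is a constant. It is SDSIC if distinct valuations never have the same gradient at the same point.

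*Proof.* For a finitely supported measure $\mu$ on $\mathcal V$, put $w_\mu=\int w_v\,d\mu(v)$ and
$$\mu^v=\mu+\frac{\mu-\delta_v}{n-1}.$$
If $\mu$ is the empirical distribution of the reports, then $\mu^{v_i}$ is that of the agents other than $i$. For a probability measure $\mu$, let $y(\mu)$ maximize $w_\mu$.

*Step 1: complex populations.* For $\rho\le1$, let $\Omega_\rho$ consist of the finitely supported complex measures of total mass $1$ whose $\ell_1$ distance from some finitely supported probability measure is less than $\rho$. These have norm at most $2$. Call a function on $\Omega_\rho$ holomorphic if it is holomorphic on every finite-dimensional affine slice.

Let $e$ be such a function, let $\sigma\ge3/(n-1)$, and let $\mu\in\Omega_{\rho-\sigma}$. Apply the Schwarz lemma to $\zeta\mapsto e(\mu+\zeta(\mu-\delta_v))-e(\mu)$ on the disc $|\zeta|\le\sigma/3$. This gives
$$|e(\mu^v)-e(\mu)|\le\frac6{(n-1)\sigma}\sup_{\Omega_\rho}|e|. \tag{13}$$

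We next extend $y(\mu)$ to some $\Omega_{\rho_0}$. Let $\mu$ be within $\rho_0$ of a probability measure $\mu_0$, and let $H=\nabla^2w_{\mu_0}(y(\mu_0))$. Cauchy's estimates bound the derivatives of all the $w_v$ uniformly, and $\|H^{-1}\|\le1/\lambda$. For small $\rho_0$, the map $y\mapsto y-H^{-1}\nabla w_\mu(y)$ is therefore a contraction of a complex ball of fixed radius around $y(\mu_0)$. Its fixed point is the unique critical point of $w_\mu$ in that ball, and lies within $C\rho_0$ of the center.

By strong concavity, another choice of $\mu_0$ moves the center by at most $C\rho_0$. For small $\rho_0$ it therefore gives the same critical point, which we call $y(\mu)$. This function is bounded, holomorphic by the implicit function theorem, and real for real $\mu$.

*Step 2: Groves payments in units of $f$.* The Clarke payment is
$$p(\mu,v)=(n-1)\big[w_{\mu^v}(y(\mu^v))-w_{\mu^v}(y(\mu))\big].$$
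On $\Omega_{\rho_0/2}$, inequality (13) gives $|y(\mu^v)-y(\mu)|\le C/n$. Since $y(\mu^v)$ is a critical point, $|p|\le C_1/n$ there for some constant $C_1$.

Given a rebate function $r$, choose $y=y(\mu)$ and define taxes by
$$f(t_i)=f(c(y))+p(\mu,v_i)-r(\mu^{v_i}).$$
The rebate constructed below is $O(1/n)$, so this equation is solvable for large $n$. Agent $i$'s utility is her true net benefit plus the others' reported net benefits, plus a term that does not depend on her report. So the mechanism is DSIC. If gradients separate valuations, every misreport moves $y$ away from the unique maximizer of this sum, which gives SDSIC.

Put
$$\Xi(\mu,z)=f'(c(y))\,\big[f^{-1}\big(f(c(y))+z\big)-c(y)\big],\qquad y=y(\mu).$$
Then $\Xi(\mu,0)=0$ and $\partial_z\Xi(\mu,0)=1$. If $\rho_0$ and $z_0>0$ are small enough, $\Xi$ is holomorphic and satisfies $|\partial_z\Xi-1|\le\frac18$ for $|z|\le z_0$. The surplus is
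$$\sum_iP_i=\frac n{f'(c(y))}\,\mathcal R_r(\mu),\qquad\text{where}\quad\mathcal R_r(\mu)=\int\Xi\big(\mu,\ p(\mu,v)-r(\mu^v)\big)\,d\mu(v).$$

*Step 3: repeated rebates.* Set $r_0=0$, $e_k=\mathcal R_{r_k}$ and $r_{k+1}=r_k+e_k$. Let $\sigma=48/(n-1)$ and $\Omega^k=\Omega_{\rho_0/2-k\sigma}$. We claim that, as long as $k\sigma<\rho_0/2$, the function $e_k$ is holomorphic on $\Omega^k$ and
$$|e_k|\le\varepsilon_k:=2^{-k}\cdot3C_1/n .$$

For $k=0$ this follows from the bounds on $p$ and $\partial_z\Xi$. Suppose that it holds up to $k$. Then $|r_k|,|r_{k+1}|\le6C_1/n$ on $\Omega^k$. For $\mu\in\Omega^{k+1}$ we have $\mu^v\in\Omega^k$. So, for large $n$, all arguments of $\Xi$ stay in the disc $|z|\le z_0$, and $e_{k+1}$ is holomorphic on $\Omega^{k+1}$. Moreover,
$$e_{k+1}(\mu)=\int\big[e_k(\mu)-e_k(\mu^v)\big]\,d\mu(v)-\int\vartheta_v\,e_k(\mu^v)\,d\mu(v)$$
for some numbers $|\vartheta_v|\le\frac18$. By (13) and $\|\mu\|\le2$, each integral is at most $\varepsilon_k/4$ in absolute value. This proves the claim.

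Take $k=\lfloor\rho_0(n-1)/200\rfloor$ and use the rebate $r=r_k-2\varepsilon_k$. At a probability measure, subtracting $2\varepsilon_k$ raises $\mathcal R$ by between $\frac74\varepsilon_k$ and $\frac94\varepsilon_k$. Hence $0\le\mathcal R_r\le4\varepsilon_k$, which gives the bound on the surplus. Since $|p-r|=O(1/n)$, each payment is $O(1/n)$. ∎

When $f$ is linear, the surplus is the whole welfare loss. In that case Theorem 7.1 gives an exponentially small loss without any parametric form for the valuations.

## 8 Concluding Remarks

With linear utility of money and types as in Assumption 1, a large community can have strict strategy-proofness, anonymity and an exactly balanced budget together. The welfare cost is governed by the smoothness of the technology, and it is exponentially small precisely in the analytic case. In the $C^k$ scale, neither randomization nor money burning improves the minimax rate.

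**Future Directions.** Two questions remain open. First, Theorem 7.1 bounds only the surplus. For nonlinear $f$ we have not obtained exact balance, and we do not claim an exponentially small Pareto loss, since unequal taxes themselves shift the efficient decision. Second, we do not know whether a deterministic, exactly balanced mechanism attains the exponent $\kappa^2$ of Theorem 6.5.

## A Missing Proofs

**Proof of Lemma 4.4.** Choose open balls $B(x_l,R_l)$, each containing $T$, such that the intersection of their closures lies in the interior of $T'$. One sufficiently large ball for each facet of $T$ will do. Let $N$ be the intersection of the balls. Let $\chi$ be a smooth cutoff, supported in the interior of $T'$, that equals $1$ on an open neighborhood $N'$ of the intersection of the closed balls.

Define a $C^2$ function $\zeta$ by $\zeta(r)=0$ for $r\le0$ and $\zeta''(r)=\min(r,1)$ for $r>0$. Put
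$$\psi(s)=\sum_l\zeta(|s-x_l|-R_l).$$
The Hessian of a summand has radial eigenvalue $\zeta''$ and tangential eigenvalues $\zeta'/|s-x_l|$. So $\psi$ is convex, vanishes on $N$, and has a bounded Hessian that is uniformly positive definite outside $N'$.

Set $\tilde F=\chi F+A\psi$. For a large constant $A$, the Hessian of $\tilde W$ lies between $2\lambda I$ and $\frac12\Lambda I$, for some $\lambda,\Lambda>0$. Since $\tilde F-\tilde W=\chi(F-W)$, the claim follows for small $\epsilon_0$. ∎

**Proof of inequality (11).** Let $p$ be a univariate polynomial of degree at most $d$, where $d\ge1$, with $|p|\le1$ on $[-1,1]$. The maximum principle gives Bernstein's bound
$$|p(z)|\le\big|z+\sqrt{z^2-1}\big|^d,$$
with the branch of modulus at least $1$. For $x$ in a fixed compact subset of $(-1,1)$, the right side is at most $e^{B'd|z-x|}$ for all complex $z$, where $B'$ is a constant. Cauchy's estimate on the circle of radius $r/(B'd)$ around $x$ gives $|p^{(r)}(x)|\le(eB'd)^r$. Rescale, and apply this to one variable at a time. ∎

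**Proof of Lemma 6.3.** For $\tau\in[0,1]$, let $p_\tau$ be the polynomial of degree at most $n$ that interpolates $F$ at the nodes $x_l=\tau+l$, $l=0,\dots,n$. Put $G=F-p_\tau$. The $n$-th differences of $G'$ equal those of $F'$.

For $l\ne j$ we have
$$\int_0^1G'\big(x_j+(l-j)u\big)\,du=\frac{G(x_l)-G(x_j)}{l-j}=0 .$$
Therefore
$$\int_0^1\Delta_u^nG'(x_j-ju)\,du=(-1)^{n-j}\binom njG'(x_j),$$
and so $|G'(x_j)|\le\omega/\binom nj$.

Differentiating $p_\tau(\tau+j)=F(\tau+j)$ in $\tau$ gives $(\partial_\tau p_\tau)(x_j)=G'(x_j)$. By Lagrange's formula,
$$|\partial_\tau p_\tau(x)|\le\frac\omega{n!}\sum_{j=0}^n\prod_{l\ne j}|x-x_l| .$$

Let $x=r+\theta$ and $0\le\tau\le\theta\le1$. Then $|x-x_l|\le r-l+1$ for $l\le r$, and $|x-x_l|\le l-r$ for $l>r$. Each of these bounds is at least $1$, so every product above is at most $(r+1)!\,(n-r)!$. Hence
$$|\partial_\tau p_\tau(x)|\le(n+1)^2\,\omega\Big/\binom nr .$$
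Integrate over $\tau\in[0,\theta]$ and use $p_\theta(x)=F(x)$. The lemma follows with $p=p_0$. ∎
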